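# Sparse recovery using expanders: the approximation factor of ℓ₁ minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a vector $x$ from $Ax$ by $\ell_1$ minimization, where $A$ is the adjacency matrix of a graph in which sets of at most $l$ columns expand with loss at most $\epsilon$. Berinde and Indyk showed that, for $l=2k$ and $\epsilon<1/6$, the $\ell_1$ error is at most $2+8\epsilon+O(\epsilon^2)$ times that of the best $k$-sparse approximation.

For $l=2k$ we reduce this factor to $2+6\epsilon+O(\epsilon^2)$ and extend the guarantee to all $\epsilon<1-1/\sqrt2$. The coefficient $6$ is the best one valid for all $k$. We also show that expansion of much smaller sets suffices. For every even $l$ and $l/\sqrt\epsilon+3l\le k<l/(4\epsilon)$, the factor is at most $2/(1-4\epsilon k/l)$, and this is exactly the worst case when $l/(4\epsilon)$ is an integer. Consequently, for even $l$ and $\epsilon\le1/40$, $\ell_1$ minimization recovers all $k$-sparse vectors whenever expansion alone guarantees that their sketches are distinct.

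## 1 Introduction

A linear sketch represents a signal $x\in\mathbb R^n$ by a shorter vector $Ax$. In data stream computing and compressed sensing it is useful for $A$ to be binary, with a small number $d$ of ones in each column. A change to one coordinate of $x$ then changes only $d$ entries of the sketch. The standard decoder for such a sketch is the linear program

$$(P_1)\qquad \min\|x^\#\|_1\quad\text{subject to}\quad Ax^\#=Ax .$$

It has *approximation factor* $C$ if $\|x-x^\#\|_1\le C\|x-x^*\|_1$ for every $x$, every optimal $x^\#$ and every $k$-sparse $x^*$.

Berinde and Indyk [BI08, Theorem 1] proved that the adjacency matrix of any $(2k,\epsilon)$-expander with $\epsilon<1/6$ gives $C=2(1-2\epsilon)/(1-6\epsilon)$. See also [BGIKS08] and [FR13, Chapter 13]. The resulting sketch length $O(k\log(n/k))$ has optimal order [DIPW10]. Our subject is the guarantee itself: given an $(l,\epsilon)$-expander, how large can $k$ be, and how small can $C$ be?

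| Paper | Assumptions | Guarantee for $(P_1)$ |
|---|---|---|
| [BI08] | $l=2k$, $\epsilon<1/6$ | $C=\frac{2(1-2\epsilon)}{1-6\epsilon}$ |
| [FMSSW07, Vid12] with [DSV12] | $\epsilon<1/3$, $k\le\frac{1-3\epsilon}{1-2\epsilon}(l-1)$ | exact for $k$-sparse $x$ |
| The same with [CCLO23] | small $\epsilon$, large $l$, $k$ up to about $0.134\,l/\epsilon$ | exact for $k$-sparse $x$ |
| [LX13, LV20] | $l=2$, $k<\frac1{2\epsilon}$ | $C=\frac2{1-2\epsilon k}$ |
| This paper | $l=2k$, $\epsilon<1-\frac1{\sqrt2}$ | $C=\frac{2(1-\epsilon)}{1-4\epsilon+2\epsilon^2}$ |
| This paper | $l$ even, $\frac l{\sqrt\epsilon}+3l\le k<\frac l{4\epsilon}$ | $C=\frac2{1-4\epsilon k/l}$ |

Figure 1: Guarantees for arbitrary $(l,\epsilon)$-expanders that are stated in, or follow from, the cited papers.

The closest later results come from coding theory (see Figure 1). Feldman et al. [FMSSW07] and Viderman [Vid12] analyzed LP decoding of expander codes. Dimakis, Smarandache and Vontobel [DSV12] showed that such results transfer to $(P_1)$. For $l=2k$ and large $k$, this gives exact recovery when $\epsilon<1/4$.

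Chen, Cheng, Li and Ouyang [CCLO23] used random subsampling to deduce expansion of sets larger than $l$. They showed that expander codes have distance about $l/(2\epsilon)$ in the worst case. Their combinatorial decoder corrects about $0.207\,l/\epsilon$ bit errors for small $\epsilon$.

For $l=2$, expansion is a bound on the overlap of two columns. In this setting Liu and Xia [LX13] improved the usual coherence bound, using the fact that a null vector has equal positive and negative mass. Lotfi and Vidyasagar [LV20] gave a robust version.

We make two contributions. The first is Theorem 1 in Section 2.3, which contains the last two rows of Figure 1 and also covers other ratios $k/l$. Its bounds hold for finite $k$ and $l$, with no assumption on $d$ or $n$. They extend to noisy measurements (Theorem 2).

The second is a set of examples, in Section 3, showing that:

- The factor $2/(1-4\epsilon k/l)$ is attained when $l/(4\epsilon)$ is an integer. For $k\ge l/(4\epsilon)$, no decoder works for all expanders.
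- This formula is false when $l\ge8$ and $l/2\le k\le l/(10\sqrt\epsilon)$. Thus the lower limit on $k$ in our result has the right order.
- For $l=2k$, our factor is optimal to first order in $\epsilon$ as $k\to\infty$.

The proof builds on the subsampling idea of [CCLO23] and the sign balance used in [LX13]. We apply expansion to large coordinates of one sign together with a weighted sample of coordinates of the other sign. This gives the exact bound if both signs are well represented among the $k$ largest coordinates. Otherwise the rare sign can carry extra mass, but only if its remaining coordinates are small. Those small coordinates must then collide with each other, and these collisions pay for the extra mass.

We do not determine the exact factor for $k<l/\sqrt\epsilon+3l$. For $l=2k\ge4$, the threshold for $\epsilon$ remains between $1-1/\sqrt2\approx0.293$ and $1/3$. All our optimality statements concern the worst case over expanders of arbitrary size and degree.

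### 1.1 Notation

We write $x_S$ for the vector that agrees with $x$ on $S$ and vanishes on the complement $S^c$. For a non-negative vector $w$, let $w(S)=\sum_{i\in S}w_i$. We write $t_+=\max\{t,0\}$. A row $r$ of a binary matrix is identified with the set of columns in which it has a one. Repeated rows are counted separately.

## 2 Theory

### 2.1 Definitions

Let $A$ be a binary matrix with $d$ ones in each column. For a set $X$ of columns, let $N(X)$ be the set of rows meeting $X$. The normalized number of *collisions* in $X$ is

$$\operatorname{col}(X)=|X|-\frac{|N(X)|}{d}=\frac1d\sum_r(|X\cap r|-1)_+ .$$

**Definition 1.** The matrix $A$ is an *$(l,\epsilon)$-expander* if $|N(X)|\ge(1-\epsilon)d|X|$ whenever $|X|\le l$. Equivalently, $\operatorname{col}(X)\le\epsilon|X|$ for these sets.

Throughout this section, $A$ is an $(l,\epsilon)$-expander with $l\ge2$ and $0<\epsilon\le1/3$, and $k\ge1$ is an integer. Put

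$$\gamma=\frac{\epsilon}{1-\epsilon},\qquad c=\frac{2\epsilon k}{l}.$$

**Definition 2.** A number $\alpha$ is *admissible* in each of the following cases:

- **(a)** $k\le l/2$ and $\alpha=\gamma+\dfrac{(1-\gamma)\epsilon k}{2(l-k)}$.
- **(b)** $l$ is even, $k\ge l/2$ and $\alpha=c+\gamma/2$.
- **(c)** $l$ is even, $\epsilon\le1/16$, $k\ge l/\sqrt\epsilon+3l$ and $\alpha=c$.

We need two standard facts. The second is the collision estimate behind the RIP-1 property of [BGIKS08].

**Claim 1.** *Suppose the numbers $p_j\in[0,1]$ have sum at most an integer $t$. Then there is a random set $X$ with $|X|\le t$ and $\Pr[j\in X]=p_j$ for all $j$.*

*Proof.* Place disjoint half-open intervals of lengths $p_j$ in $[0,t)$. Choose $\xi$ uniformly in $[0,1)$, and select the intervals that meet $\xi+\mathbb Z$. □

**Claim 2.** *Let $e\ge0$ be $l$-sparse, and let $Z,Q$ be disjoint sets of columns. Then*

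$$\frac1d\sum_r\min\{e(Z\cap r),e(Q\cap r)\}\le\epsilon\|e\|_1 .$$

*Proof.* Let $L_t=\{i:e_i>t\}$. The term for a non-empty row $r$ is at most

$$e(r)-\max_{i\in r}e_i=\int_0^\infty(|L_t\cap r|-1)_+\,dt .$$

Sum over $r$ and use $\operatorname{col}(L_t)\le\epsilon|L_t|$. □

### 2.2 L1 Uncertainty Principle

**Lemma 1.** *If $\alpha$ is admissible, then every $y\in\mathbb R^n$ and every set $S$ of $k$ coordinates satisfy*

$$\|y_S\|_1\le\alpha\Big(\|y\|_1+\frac{4\|Ay\|_1}{\epsilon d}\Big).$$

We first fix notation and prove three auxiliary lemmas. Let $w_i=|y_i|$ and $\eta=\|Ay\|_1/d$. Partition the coordinates into two *sides* $P$ and $Q$, with $y\ge0$ on $P$ and $y\le0$ on $Q$. The two sides play symmetric roles. We may assume that each has at least $l$ elements, by adding columns that have $d$ private rows each and on which $y$ vanishes.

All columns have sum $d$, so $|w(P)-w(Q)|\le\eta$. Fix any number

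$$\mu>\frac{\|y\|_1+\eta}{2}+\frac\eta\epsilon .$$

Then both $w(P)$ and $w(Q)$ are less than $\mu-\eta/\epsilon$. We will show that

$$w(S)\le2\alpha\mu+\eta. \tag{1}$$

Since $\alpha\ge\epsilon$, Lemma 1 follows by letting $\mu$ decrease to its lower limit.

For $\lambda\ge0$, let $E_\lambda(Z)=\sum_{i\in Z}(w_i-\lambda)_+$ be the mass of $Z$ above level $\lambda$.

**Lemma 2.** *Let $Z\subset P$, and let $t\ge1$ be an integer with $|Z|+t\le l$. Suppose $\lambda>0$ and $\mu-E_\lambda(Q)\le\lambda t$. Then*

$$w(Z)\le\epsilon\big(\lambda|Z|+\mu+E_\lambda(Z)\big)\qquad\text{and}\qquad E_\lambda(Z)\le\gamma\mu .$$

*Proof.* Write $E=E_\lambda$. For $j\in Q$ let $p_j=\min\{1,w_j/\lambda\}$. These numbers have sum $(w(Q)-E(Q))/\lambda\le t$. Draw $X\subset Q$ as in Claim 1. For $r\in N(Z)$ put

$$C_r=\lambda\,\mathbb E\big[|(Z\cup X)\cap r|-1\big]=\lambda(|Z\cap r|-1)+w(Q\cap r)-E(Q\cap r).$$

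Expansion of $Z\cup X$ gives

$$\frac1d\sum_{r\in N(Z)}C_r\le\epsilon\big(\lambda|Z|+w(Q)-E(Q)\big). \tag{2}$$

We bound $C_r$ from below in two ways. First, $w(Q\cap r)\ge w(Z\cap r)-|(Ay)_r|$, so

$$C_r\ge w(Z\cap r)-|(Ay)_r|-E(Q\cap r).$$

Second, if $E(Q\cap r)>0$, then some $j\in Q\cap r$ has $p_j=1$. In that case $C_r\ge\lambda|Z\cap r|\ge w(Z\cap r)-E(Z\cap r)$. Together, the two bounds show that always

$$C_r\ge w(Z\cap r)-|(Ay)_r|-\min\{E(Z\cap r),E(Q\cap r)\}.$$

At most $|Z|+t\le l$ coordinates in $Z\cup Q$ exceed $\lambda$. So Claim 2 applies to the vector $(w-\lambda)_+$ restricted to $Z\cup Q$, and

$$\frac1d\sum_{r\in N(Z)}C_r\ge w(Z)-\eta-\epsilon\big(E(Z)+E(Q)\big).$$

Comparing this with (2), and using $\epsilon w(Q)+\eta\le\epsilon\mu$, proves the first inequality.

Now apply that inequality to $Z'=\{i\in Z:w_i>\lambda\}$. Since $w(Z')=\lambda|Z'|+E(Z')$, we get $(1-\epsilon)w(Z')\le\epsilon\mu$. Hence $E(Z)\le w(Z')\le\gamma\mu$. □

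**Lemma 3.** *Let $t\ge1$ be an integer, and let $T$ have at most $l-t$ elements on each side. With $\tau=|T|/t$, we have*

$$w(T)\le\epsilon\mu\big(2+\tau+\gamma+\gamma(1-\tau)_+\big).$$

*Proof.* By the intermediate value theorem, some $\lambda\in(0,\mu/t]$ satisfies

$$\lambda t=\mu-\min\{E_\lambda(P),E_\lambda(Q)\}.$$

By symmetry, assume that the minimum is attained by $Q$. Then $\lambda|T|\le\tau(\mu-E_\lambda(T\cap Q))$. Lemma 2 applies to both $T\cap P$ and $T\cap Q$. Adding the two bounds gives

$$w(T)\le\epsilon\big((2+\tau)\mu+E_\lambda(T\cap P)+(1-\tau)E_\lambda(T\cap Q)\big).$$

Both values of $E_\lambda$ here lie in $[0,\gamma\mu]$, again by Lemma 2. □

When $l$ is even, we write

$$z=l/2,\qquad a=2\epsilon,$$

and we scale $y$ and $\mu$ together so that $\mu=z$. With this normalization, $2c\mu=ak$.

**Lemma 4.** *Let $l$ be even. Let $\theta$ be the $z$-th largest value of $w$ on one side, and let $\Lambda$ be the mass of that side above level $\theta$. Then*

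$$\theta\le a\qquad\text{and}\qquad\Lambda\le\frac{z(a-\theta)}{1-\epsilon}.$$

*Any subset $T$ of that side has $w(T)\le\theta|T|+\Lambda$. In particular, $w(T)\le a|T|$ if $|T|\ge z/(1-\epsilon)$.*

*Proof.* Let $Z$ consist of the $z$ largest coordinates of that side. Lemma 2 with $t=z$ and $\lambda=1$ gives $w(Z)\le az+\epsilon E_1(Z)$.

Put $\theta'=\min\{\theta,1\}$. Then $w(Z)=z\theta'+E_{\theta'}(Z)$ and $E_1(Z)\le E_{\theta'}(Z)$. Therefore

$$z\theta'+(1-\epsilon)E_{\theta'}(Z)\le az .$$

Since $a<1$, this forces $\theta'=\theta\le a$. Then $E_{\theta'}(Z)=\Lambda$, and all the assertions follow. □

*Proof of Lemma 1.* We verify (1) in each case of Definition 2. We use the identity $\epsilon(1+\gamma)=\gamma$.

**Case (a).** Apply Lemma 3 with $T=S$ and $t=l-k$. Here $\tau=k/(l-k)\le1$, so

$$w(S)\le\mu\big(2\gamma+(1-\gamma)\epsilon\tau\big)=2\alpha\mu .$$

**Case (b).** Form $T\subset S$ by taking, on each side, the $z$ largest elements of $S$, or all of them if there are fewer. Then $|T|\ge z$. Lemma 3 with $t=z$ gives

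$$w(T)\le\epsilon(z+|T|)+\gamma z\le a|T|+\gamma z .$$

By Lemma 4, each element of $S\setminus T$ has weight at most $a$. Thus $w(S)\le ak+\gamma z=2\alpha\mu$.

**Case (c).** We must show that $w(S)\le ak+\eta$. This follows from Lemma 4 if $S$ has at least $z/(1-\epsilon)$ elements on each side. So assume that $|S\cap Q|<z/(1-\epsilon)\le l$. Let $U=S\cap P$ and $K=|U|$. Then

$$K/z\ge2/\sqrt\epsilon+4. \tag{3}$$

Let $\theta$ and $\Lambda$ be the quantities of Lemma 4 for the side $Q$. Since $w(S\cap Q)\le a|S\cap Q|+\Lambda$, it suffices to prove

$$w(U)\le aK-\Lambda+\eta. \tag{4}$$

*Step 1: sampling from $U$.* Put $R=N(U)$ and $q=z/K$. For $j\in Q$ let $b_j=q\,|N(\{j\})\cap R|/d$.

Fix $X\subset Q$ with $|X|\le z$, and let $Z$ be a uniformly random $z$-subset of $U$. Each row $r\in R$ meets $Z$ with probability at least $q$. Hence

$$\mathbb E\,(|(Z\cup X)\cap r|-1)_+\ge q|X\cap r|+(1-q)(|X\cap r|-1)_+ .$$

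Since $\operatorname{col}(Z\cup X)\le\epsilon l=az$, we conclude that

$$\sum_{j\in X}b_j+\frac{1-q}{d}\sum_{r\in R}(|X\cap r|-1)_+\le az. \tag{5}$$

*Step 2: the linear term.* For $j\in Q$ let $p_j=\min\{w_j,\theta\}$. Then $p_j\le a$ and $\sum_jp_j\le z$. Define

$$\rho=\frac1{Kd}\sum_{r\in R}p(Q\cap r),\qquad\text{so that}\qquad\sum_{j\in Q}p_jb_j=z\rho .$$

Each row satisfies $p(Q\cap r)\ge w(U\cap r)-|(Ay)_r|-E_\theta(Q\cap r)$. Summing over $R$ gives

$$K\rho\ge w(U)-\eta-\Lambda. \tag{6}$$

Let $b^*$ be the $z$-th largest of the numbers $b_j$, and let $\Gamma=\sum_j(b_j-b^*)_+$. Applying (5) to the $z$ indices with the largest $b_j$ gives $zb^*+\Gamma\le az$. On the other hand, $z\rho\le zb^*+a\Gamma$. It follows that

$$\rho\le a\qquad\text{and}\qquad\Gamma\le\frac{z(a-\rho)}{1-a}. \tag{7}$$

*Step 3: sampling from $Q$.* Make $z$ independent draws. Each draw returns $j$ with probability $p_j/z$, and returns nothing with the remaining probability. Let $X_0$ be the set of indices returned. Extend $X_0$ to a $z$-set $X\subset Q$ by adding indices with $b_j\ge b^*$.

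On $[0,z]$ define

$$h(t)=t-1+(1-t/z)^z,\qquad g(t)=h(t)/t,\qquad g(0)=0 .$$

The function $h$ is convex and satisfies $0\le h(t)\le t^2/2$. In particular, $g$ is non-decreasing. A set $J\subset Q$ meets $X_0$ with probability $p(J)-h(p(J))$. Therefore

$$\mathbb E\sum_{j\in X}b_j\ \ge\ zb^*+\sum_j\big(p_j-h(p_j)\big)(b_j-b^*)\ \ge\ z\rho-\frac{a^2}{2}\Gamma .$$

For each row we also have

$$\begin{aligned}
\mathbb E\,(|X_0\cap r|-1)_+&=\mathbb E|X_0\cap r|-\Pr[X_0\cap r\ne\emptyset]\\
&=h(p(Q\cap r))-\sum_{j\in Q\cap r}h(p_j)\\
&\ge h(p(Q\cap r))-p(Q\cap r)\,g(\theta).
\end{aligned}$$

There are at most $Kd$ rows in $R$. Pad the list of values $p(Q\cap r)$ with zeros to length $Kd$, so that its mean is $\rho$. Since $X\supset X_0$, Jensen's inequality gives

$$\frac1d\sum_{r\in R}\mathbb E\,(|X\cap r|-1)_+\ge K\rho\,\big(g(\rho)-g(\theta)\big).$$

Now take expectations in (5), divide by $z$, and use (7). We obtain

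$$\Big(\frac Kz-1\Big)\rho\,\big(g(\rho)-g(\theta)\big)\le(a-\rho)\Big(1+\frac{a^2}{2(1-a)}\Big)\le(a-\rho)\Big(1+\frac\epsilon4\Big), \tag{8}$$

where the last step uses $\epsilon\le1/16$.

*Step 4: conclusion.* Suppose that (4) fails. Put $D=a-\theta$ and $s=(1-\epsilon)K/z$. By (3) and $\epsilon\le1/16$,

$$s-4\ge2/\sqrt\epsilon-2\sqrt\epsilon-4\epsilon\ge2/\sqrt\epsilon-1. \tag{9}$$

By (6), (7) and Lemma 4,

$$0\le a-\rho<2\Lambda/K\le2D/s .$$

Thus $\Lambda>0$ and $D>0$. Also $z\ge2$, because $\Lambda=0$ when $z=1$. Since $D\le a$, the same chain of inequalities gives

$$\rho>a(1-2/s)\qquad\text{and}\qquad\rho-\theta>D(1-2/s)>0 .$$

For $0\le t\le1/4$ we have $h''(t)=(1-1/z)(1-t/z)^{z-2}\ge1/2$. Indeed, equality holds for $z=2$, and for $z\ge3$ the expression is at least $\frac23(1-t)$. Hence $g'(t)=\int_0^1\xi\,h''(\xi t)\,d\xi\ge1/4$ on $[0,a]$. Substituting these estimates into (8) gives

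$$\Big(\frac Kz-1\Big)\frac{aD}{4}\Big(1-\frac4s\Big)<\frac{2D}{s}\Big(1+\frac\epsilon4\Big),$$

that is, $\epsilon(K/z-1)(s-4)<4+\epsilon$. However, (3) and (9) give

$$\epsilon(K/z-1)(s-4)\ge(2+3\sqrt\epsilon)(2-\sqrt\epsilon)=4+4\sqrt\epsilon-3\epsilon>4+\epsilon .$$

This contradiction proves (4), and with it the lemma. □

### 2.3 LP recovery

We pass from Lemma 1 to recovery by the argument of [BI08], which follows [KT07]. To apply the next theorem to $(P_1)$, take $u$ to be the signal and $v$ to be any optimal solution.

**Theorem 1.** *Let $A$ be an $(l,\epsilon)$-expander with $\epsilon\le1/3$, and let $\alpha<1/2$ be admissible. Suppose $Av=Au$ and $\|v\|_1\le\|u\|_1$. Then, for every set $S$ of $k$ coordinates,*

$$\|v-u\|_1\le C\,\|u_{S^c}\|_1,\qquad C=\frac2{1-2\alpha}.$$

*In particular:*

1. *If $l=2k$ and $\epsilon<1-1/\sqrt2$, one can take $C=\dfrac{2(1-\epsilon)}{1-4\epsilon+2\epsilon^2}$.*
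2. *If $l$ is even and $l/\sqrt\epsilon+3l\le k<l/(4\epsilon)$, one can take $C=\dfrac2{1-4\epsilon k/l}$.*

*Proof.* Let $y=v-u$. The triangle inequality on $S$ and on $S^c$ gives

$$\|u_S\|_1+\|u_{S^c}\|_1\ge\|v\|_1\ge\|u_S\|_1-\|y_S\|_1+\|y_{S^c}\|_1-\|u_{S^c}\|_1 .$$

After rearranging,

$$\|y\|_1\le2\|u_{S^c}\|_1+2\|y_S\|_1. \tag{10}$$

Lemma 1 gives $\|y_S\|_1\le\alpha\|y\|_1$, which proves the general bound.

Item 1 is case (b), with $\alpha=\epsilon+\gamma/2$. Item 2 is case (c), which applies because a non-empty range for $k$ forces $\epsilon<1/36$. □

**Corollary 1.** *Let $l$ be even, $\epsilon\le1/40$ and $k<l/(4\epsilon)$. Then every $k$-sparse $x$ is the unique solution of $(P_1)$.*

*Proof.* For these $\epsilon$ we have $1/(4\epsilon)-1/\sqrt\epsilon-3>1/2$. Since $l\ge2$, the integer $k_0=\lceil l/(4\epsilon)\rceil-1$ lies in the range of item 2. The vector $x$ is $k_0$-sparse. □

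**Theorem 2.** *Under the assumptions of Theorem 1, with $Av=Au$ replaced by $\|Av-Au\|_1\le\beta$, we have*

$$\|v-u\|_1\le\frac2{1-2\alpha}\Big(\|u_{S^c}\|_1+\frac{4\alpha\beta}{\epsilon d}\Big).$$

*Proof.* Inequality (10) still holds. Substitute the bound of Lemma 1 into it. □

## 3 Tightness

Let $\alpha^*(k,l,\epsilon)$ be the supremum of $\|y_S\|_1/\|y\|_1$ over all $(l,\epsilon)$-expanders, all non-zero null vectors $y$, and all sets with $|S|\le k$.

When $\alpha^*<1/2$, the best possible constant in Theorem 1 is $2/(1-2\alpha^*)$. The upper bound follows from (10). For the lower bound, suppose $Ay=0$ and $\|y_S\|_1=\alpha\|y\|_1$. Take $u=-y_S-t\,y_{S^c}$ and $v=u+y$, choosing $t\in[0,1]$ so that $\|u\|_1=\|v\|_1=\|y\|_1/2$. Then $\|u_{S^c}\|_1=(1/2-\alpha)\|y\|_1$.

### 3.1 Large sparsity

The first example is a bipartite version of the vertex-edge construction in [CCLO23].

**Proposition 1.** *Let $M=\lceil l/(4\epsilon)\rceil$. There is an $(l,\epsilon)$-expander on which two distinct $M$-sparse vectors have the same sketch. For $k<M$, the approximation factor of $(P_1)$ on this matrix is at least $2/(1-k/M)$.*

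*Proof.* Take two groups of $M$ columns, with one row for each pair of columns from different groups. Then $d=M$. A set with $|X|\le l$ has $\operatorname{col}(X)\le|X|^2/(4M)\le\epsilon|X|$.

The indicator vectors of the two groups have the same sketch. Every vector with this sketch has coordinate sum $M$, so both indicators are optimal for $(P_1)$. They are at distance $2M$ from each other, and each is at distance $M-k$ from a $k$-sparse vector. □

Thus the range of $k$ in Corollary 1 is optimal for any decoder. Item 2 of Theorem 1 is exact whenever $l/(4\epsilon)$ is an integer.

### 3.2 Moderate sparsity

**Proposition 2.** *Let $\epsilon\le1/3$, $k\ge l/2$ and $c=2\epsilon k/l$. Then*

$$\alpha^*(k,l,\epsilon)\ge c+\frac\epsilon2-6c^2-\frac{2\epsilon}l .$$

*Proof.* Choose positive rationals $\epsilon'<\epsilon$ and $b<2c/(1+4c)$. Then $b(1+2b)<2c$. We take $M$, and then $d$, sufficiently large and divisible that all counts below are integers.

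The columns are a single column $o$, a set $U$ of size $k$, and sets $T^+,T^-$ of sizes $(1-b)M$ and $(1-\epsilon')M$. There are three kinds of rows:

1. A total of $d$ rows $\{o\}\cup J$, where $J$ runs equally often through all subsets of $T^+$ of size $\epsilon'|T^+|$.
2. For each $i\in U$, a total of $d$ rows $\{i\}\cup J$, where $J$ runs equally often through all subsets of $T^-$ of size $b|T^-|/k$.
3. Each pair in $T^+\times T^-$, repeated $d/M$ times.

Every column has $d$ ones. Let $|X|\le l$, and let $x_U,x_+,x_-$ be the sizes of the intersections of $X$ with $U,T^+,T^-$. Rows of the first kind contribute at most $\epsilon'x_+$ to $\operatorname{col}(X)$. By counting pairs, rows of the second kind contribute at most

$$\frac bk\,x_Ux_-+\frac{b^2}{2k}\,x_-^2\le\frac{b(1+2b)}{2c}\,\epsilon\,(x_U+x_-).$$

Rows of the third kind contribute at most $l|X|/(4M)$. So the matrix is an $(l,\epsilon)$-expander when $M$ is large.

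Define $y$ to be $\pm1$ on $T^\pm$, $-\epsilon'|T^+|$ on $o$, and $b|T^-|/k$ on $U$. Then $Ay=0$ and $\|y\|_1=2M(1-b\epsilon')\le2M$. The column $o$ and any $k-1$ columns of $U$ together have mass at least $M(\epsilon'+b-2b\epsilon'-b/k)$.

Finally, let $\epsilon'\to\epsilon$ and $b\to2c/(1+4c)$. The latter limit lies in $[2c-8c^2,\,2c]$. The bound follows using $\epsilon\le c$ and $c/k=2\epsilon/l$. □

Case (b) is therefore optimal up to an additive $7c^2+2\epsilon/l$. For $l=2k$ we obtain

$$\frac32\epsilon-6\epsilon^2-\frac\epsilon k\ \le\ \alpha^*(k,2k,\epsilon)\ \le\ \frac32\epsilon+\epsilon^2 .$$

So the coefficient $6$ in the factor $2+6\epsilon+O(\epsilon^2)$ cannot be lowered uniformly in $k$. Proposition 2 also gives $\alpha^*>c$ when $l\ge8$ and $l/2\le k\le l/(10\sqrt\epsilon)$. Hence case (c) cannot be extended to that range.

### 3.3 Small sparsity

**Proposition 3.** *For $k\ge2$, any $l$, and $\epsilon\le1/3$, we have $\alpha^*(k,l,\epsilon)\ge\gamma$. For $\epsilon>1/3$ and any $l$, there is an $(l,\epsilon)$-expander on which some $2$-sparse signal is not the unique solution of $(P_1)$.*

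*Proof.* Choose a positive rational $\epsilon'<\epsilon$ with $\epsilon'\le1/3$. Take columns $o^+,o^-$ and sets $T^+,T^-$ of size $M$, with $M$ and $d$ large and divisible as before. Put $B=\epsilon'M/(1-2\epsilon')$, so that $B\le M$. The rows are:

1. The pair $\{o^+,o^-\}$, repeated $2\epsilon'd$ times.
2. For each sign, a total of $(1-2\epsilon')d$ rows $\{o^\pm\}\cup J$, where $J$ runs equally often through all $B$-subsets of $T^\mp$.
3. Each pair in $T^+\times T^-$, repeated $(1-\epsilon')d/M$ times.

Every column has $d$ ones, and each column of $T^\pm$ lies in $\epsilon'd$ rows of the second kind. So for $|X|\le l$ and large $M$,

$$\operatorname{col}(X)\le\Big(\epsilon'+\frac l{4M}\Big)|X|\le\epsilon|X| .$$

The vector $y$ equal to $\pm B$ on $o^\pm$ and $\pm1$ on $T^\pm$ is a null vector. The set $S=\{o^+,o^-\}$ carries a fraction $\epsilon'/(1-\epsilon')$ of its mass. Letting $\epsilon'\to\epsilon$ proves the first assertion. For the second, take $\epsilon'=1/3$. Then $y_S$ and $-y_{S^c}$ have the same sketch and the same norm. □

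Thus, for $k\ge2$, case (a) is optimal in the limit $k/l\to0$.

## References

[BGIKS08] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, and M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton*, 2008.

[BI08] R. Berinde and P. Indyk. Sparse recovery using sparse matrices. Technical Report MIT-CSAIL-TR-2008-001, 2008.

[CCLO23] X. Chen, K. Cheng, X. Li, and M. Ouyang. Improved decoding of expander codes. *IEEE Trans. Inform. Theory*, 2023. arXiv:2111.07629.

[DIPW10] K. Do Ba, P. Indyk, E. Price, and D. Woodruff. Lower bounds for sparse recovery. *SODA*, 2010.

[DSV12] A. Dimakis, R. Smarandache, and P. Vontobel. LDPC codes for compressed sensing. *IEEE Trans. Inform. Theory*, 2012. arXiv:1012.0602.

[FMSSW07] J. Feldman, T. Malkin, R. Servedio, C. Stein, and M. Wainwright. LP decoding corrects a constant fraction of errors. *IEEE Trans. Inform. Theory*, 53(1), 2007.

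[FR13] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[KT07] B. Kashin and V. Temlyakov. A remark on compressed sensing. *Mathematical Notes*, 82, 2007.

[LV20] M. Lotfi and M. Vidyasagar. Compressed sensing using binary matrices of nearly optimal dimensions. *IEEE Trans. Signal Processing*, 2020. arXiv:1808.03001.

[LX13] X.-J. Liu and S.-T. Xia. Reconstruction guarantee analysis of binary measurement matrices based on girth. *ISIT*, 2013.

[Vid12] M. Viderman. LP decoding of expander codes: a simpler proof. arXiv:1206.2568, 2012.
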